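# Mixed-Integer Bipartite Vertex Covers with Half-Integral Demands: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a bipartite graph with a half-integral demand $b_{ij}$ on each edge, and let $I$ be a set of nodes. Consider the nonnegative vectors $x$ that satisfy $x_i+x_j\ge b_{ij}$ on every edge and are integer on $I$. Conforti, Gerards and Zambelli showed that the convex hull of these vectors is obtained from the linear relaxation by adding one inequality for each odd $I$-path. We give a short, self-contained proof. For any point satisfying the inequalities, a formula in two shortest-walk distances, followed by one rounding step, writes the point as a convex combination of feasible vectors.

## 1 Introduction

Let $G=(U,V;E)$ be a bipartite graph whose nodes are partitioned into a set $I$ of *integer* nodes and a set $L$ of *continuous* nodes. Let $b\in\mathbb R^E$ be *half-integral*, meaning that $2b$ is integral. The subject of this paper is the convex hull of

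$$X(G,b,I)=\{x\in\mathbb R^{U\cup V}:\ x\ge0,\ \ x_i+x_j\ge b_{ij}\ (ij\in E),\ \ x_i\in\mathbb Z\ (i\in I)\}.\tag{1}$$

Conforti, Gerards and Zambelli [3] found a linear description of this convex hull, and we give a new proof of their theorem. In Section 2 we show that any solution of a system with one extra variable per node can be rounded to points of $X(G,b,I)$. In Section 3 we solve that system explicitly, which proves the theorem. Section 4 records an algorithmic consequence.

### 1.1 The Main Result

For a vector $y$ and a set $S$ of indices, $y(S)$ stands for $\sum_{i\in S}y_i$. Sums over the edges of a walk are taken with multiplicity. An edge $e$ is *even* if $b_e\in\mathbb Z$ and *odd* otherwise. Likewise, a walk $W$ is *even* if $b(W)\in\mathbb Z$ and *odd* otherwise, so $W$ is odd exactly when it traverses odd edges an odd number of times. An *$I$-path* is a path that has one or both ends in $I$ and all its internal nodes in $L$. The node set of a path $P$ is $V(P)$.

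**Theorem 1** (Conforti, Gerards and Zambelli [3]). *For every bipartite graph $G$, half-integral $b$ and partition $(I,L)$ of the nodes, $\operatorname{conv}(X(G,b,I))$ is the solution set of*

$$x_i+x_j\ge b_{ij}\qquad ij\in E,\tag{2}$$

$$2x(V(P)\cap L)+x(V(P)\cap I)\ge b(P)+\tfrac12\qquad P\text{ an odd }I\text{-path},\tag{3}$$

$$x_i\ge0\qquad i\in U\cup V.\tag{4}$$

### 1.2 Earlier Work

The proof in [3] starts from an extended formulation of Conforti, Di Summa, Eisenbrand and Wolsey [2], justified by half-integrality of the vertices and total unimodularity. Most of the effort goes into projecting it. The multipliers that produce a facet are encoded as a bi-oriented multigraph, which is decomposed into closed walks. An exchange argument reduces it to a single cycle, and a case analysis classifies the possible cycles.

Del Pia and Zambelli [6] later obtained a totally dual integral description for a wider class of systems, together with an algorithm for finding integral dual optima. Conforti, Wolsey and Zambelli [4] pursued the projection method beyond the half-integral case. The recent papers [5, 9] still refer to [3], or to [3] and [6], for the half-integral case, and we know of no shorter treatment. For general $b$, a description in the original space is listed as an open problem in [9].

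### 1.3 The Approach

Instead of projecting the extended formulation, we lift a given solution of (2)–(4) into it. The lifting is formula (12) below, which replaces the whole analysis of multipliers. The resulting proof uses no linear programming duality, no total unimodularity and no properties of vertices or facets.

The contribution is this lifting. The other ingredients are known, although we prove all that we use.

- System (5)–(7) is system (14) of [3] with $p_i=0$ on $I$, after reversing the sign of $p$ and dropping one bound.
- The slack form of (3), the bound for odd cycles and the passage from walks to paths occur in [3, Section 4]. There they serve for separation, after the theorem has been proved.
- Proving integrality by rounding with a common random threshold is a standard method; see Bertsimas, Teo and Vohra [1].
- The lifting combines two familiar devices. One is the use of distances to satisfy Lipschitz conditions, as in McShane's extension formula [8]. The other is to double the variables of a system with two variables per inequality and then average, as in Hochbaum, Megiddo, Naor and Tamir [7].

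## 2 The Extended System

With a vector $x\in\mathbb R^{U\cup V}$ we associate edge *slacks* and node *costs*

$$s_{ij}=x_i+x_j-b_{ij},\qquad\quad c_i=\begin{cases}0&\text{if } i\in I,\\ x_i&\text{if } i\in L.\end{cases}$$

**Lemma 2.** *Let $x\ge0$, and suppose that some $p\in\mathbb R^{U\cup V}$ satisfies*

$$|p_i-p_j|\le s_{ij}\qquad ij\in E\text{ even},\tag{5}$$

$$|p_i+p_j-\tfrac12|\le s_{ij}\qquad ij\in E\text{ odd},\tag{6}$$

$$0\le p_i\le c_i\qquad i\in U\cup V.\tag{7}$$

*Then $x\in\operatorname{conv}(X(G,b,I))$.*

*Proof:* Choose $\theta$ uniformly at random in $[0,1)$. For real $t$, let

$$[t]_i=\lfloor t+\theta\rfloor\quad(i\in U),\qquad\quad [t]_j=\lceil t-\theta\rceil\quad(j\in V).$$

Both roundings have expectation $t$, and both are nonnegative when $t\ge0$. Moreover, for $i\in U$, $j\in V$ and $m\in\mathbb Z$,

$$t+t'\ge m\quad\Longrightarrow\quad[t]_i+[t']_j\ge m,\tag{8}$$

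because $\lceil t'-\theta\rceil\ge\lceil m-t-\theta\rceil=m-\lfloor t+\theta\rfloor$. Define

$$z_i=\tfrac12\big([x_i+p_i]_i+[x_i-p_i]_i\big),\qquad i\in U\cup V.$$

The random vector $z$ takes finitely many values and has expectation $x$. So it suffices to show that $z$ always lies in $X(G,b,I)$.

By (7) we have $x_i\pm p_i\ge0$, so $z\ge0$. For $i\in I$ we have $p_i=0$, so $z_i$ is an integer. For an even edge $ij$, (5) says that

$$(x_i+p_i)+(x_j-p_j)\ge b_{ij},\qquad (x_i-p_i)+(x_j+p_j)\ge b_{ij}.$$

For an odd edge $ij$, (6) says that

$$(x_i+p_i)+(x_j+p_j)\ge b_{ij}+\tfrac12,\qquad (x_i-p_i)+(x_j-p_j)\ge b_{ij}-\tfrac12.$$

In either case the two right-hand sides are integers with sum $2b_{ij}$. By (8), both inequalities remain true when the terms in parentheses are rounded. Adding them and dividing by $2$ gives $z_i+z_j\ge b_{ij}$. □

## 3 The Description in the Original Space

Throughout this section $x$ satisfies (2) and (4), so $s\ge0$ and $c\ge0$. Define the *length* of a walk $W$ from $u$ to $w$ as

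$$\ell(W)=c_u+s(W)+c_w.$$

If $P$ is an odd $I$-path, then $x_i$ occurs in $\ell(P)$ twice for each $i\in V(P)\cap L$ and once for each $i\in V(P)\cap I$. Hence $\ell(P)=2x(V(P)\cap L)+x(V(P)\cap I)-b(P)$, and *inequality (3) says exactly that $\ell(P)\ge\frac12$.*

**Lemma 3.** *Let $W$ be an odd walk.*

*(a) If $W$ is closed, then $s(W)\ge\frac12$.*

*(b) If $x_i$ is an integer for each end $i$ of $W$ that lies in $I$, then $\ell(W)\ge\frac12$.*

*Proof:* Let $W=v_0,\dots,v_k$, and let $\sigma=s_{v_0v_1}-s_{v_1v_2}+s_{v_2v_3}-\cdots$ be the alternating sum of its slacks. Then $|\sigma|\le s(W)$. The terms $x_{v_1},\dots,x_{v_{k-1}}$ cancel in $\sigma$, and $-b_e\equiv b_e\pmod 1$ for every edge $e$. Since $W$ is odd,

$$\sigma-x_{v_0}+(-1)^kx_{v_k}\equiv\tfrac12\pmod 1.\tag{9}$$

In case (a), $v_0=v_k$, and $k$ is even because $G$ is bipartite. Thus $\sigma\equiv\frac12\pmod1$, and so $s(W)\ge|\sigma|\ge\frac12$.

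In case (b), $x_i\equiv c_i\pmod 1$ at both ends, so (9) also holds with $c$ in place of $x$. Therefore $\ell(W)\ge|\sigma-c_{v_0}+(-1)^kc_{v_k}|\ge\frac12$. □

**Lemma 4.** *If $x$ satisfies (2)–(4), then $\ell(W)\ge\frac12$ for every odd walk $W$.*

*Proof:* Let $W$ be a counterexample with the fewest edges.

Suppose that $W$ visits a node twice. The closed walk between the two visits has total slack less than $\frac12$, so it is even by Lemma 3(a). Deleting it leaves a counterexample with fewer edges. Hence $W$ is a path.

Suppose that an internal node of $W$ lies in $I$. This node has cost $0$, so it splits $W$ into two paths whose lengths add up to $\ell(W)$. One of them is odd, and is a counterexample with fewer edges. Hence all internal nodes lie in $L$.

By Lemma 3(b), some end of $W$ lies in $I$. So $W$ is an odd $I$-path that violates (3), a contradiction. □

*Proof of Theorem 1.* By Lemma 3(b), every point of $X(G,b,I)$ satisfies (3). Hence (2)–(4) are valid for the convex hull.

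Conversely, let $x$ satisfy (2)–(4). We write parities as $0$ (even) and $1$ (odd), and add them modulo $2$. For a node $i$ and a parity $\varepsilon$, let

$$d_i^\varepsilon=\inf\Big(\{\tfrac12\}\cup\{s(W)+c_w:\ W\text{ is a walk of parity }\varepsilon\text{ from }i\text{ to some node }w\}\Big).$$

The walk with no edges gives $d^0_i\le c_i$, and Lemma 4 gives $d_i^1\ge\frac12-c_i$. Thus

$$0\le d_i^0\le c_i,\qquad\quad 0\le\tfrac12-d_i^1\le c_i.\tag{10}$$

Let $ij$ be an edge of parity $\pi$. Placing it in front of a walk of parity $\varepsilon$ from $j$ gives a walk of parity $\varepsilon+\pi$ from $i$. Since also $d_i^{\varepsilon+\pi}\le\frac12\le s_{ij}+\frac12$, we get $d_i^{\varepsilon+\pi}\le s_{ij}+d_j^\varepsilon$. By symmetry,

$$|d_i^{\varepsilon+\pi}-d_j^\varepsilon|\le s_{ij},\qquad\varepsilon=0,1.\tag{11}$$

Now set

$$p_i=\tfrac12\big(d_i^0+\tfrac12-d_i^1\big),\qquad i\in U\cup V.\tag{12}$$

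Then (7) follows from (10). For an even edge $ij$, (11) gives

$$|p_i-p_j|=\tfrac12\big|(d_i^0-d_j^0)-(d_i^1-d_j^1)\big|\le s_{ij},$$

and for an odd edge $ij$ it gives

$$|p_i+p_j-\tfrac12|=\tfrac12\big|(d_i^0-d_j^1)-(d_i^1-d_j^0)\big|\le s_{ij}.$$

So $p$ satisfies (5)–(7), and $x\in\operatorname{conv}(X(G,b,I))$ by Lemma 2. □

## 4 Separation and Decomposition

Polynomial-time separation by shortest paths in a doubled graph is due to [3]. The proof above shows that, when no inequality is violated, the same distances yield an explicit convex combination.

**Corollary 5.** *Let $G$ be bipartite, $b$ half-integral and $x$ rational. In polynomial time, using at most one single-source shortest-path computation, one can either find an inequality among (2)–(4) that $x$ violates, or write $x$ as a convex combination of at most $|I|+2|L|+1$ points of $X(G,b,I)$.*

*Proof:* Inequalities (2) and (4) can be checked directly, so assume that they hold. Form a graph with a root $r$ and two nodes $(i,0)$, $(i,1)$ for each node $i$ of $G$. Join $r$ to each $(i,0)$ by an edge of length $c_i$. For each edge $ij$ of parity $\pi$ and each $\varepsilon\in\{0,1\}$, join $(j,\varepsilon)$ to $(i,\varepsilon+\pi)$ by an edge of length $s_{ij}$. The distance $D_i^\varepsilon$ from $r$ to $(i,\varepsilon)$ is the least value of $s(W)+c_w$ over the walks $W$ of parity $\varepsilon$ between $i$ and any node $w$. It is $+\infty$ if there is no such walk.

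If $c_i+D_i^1<\frac12$ for some $i$, a shortest path to $(i,1)$ gives an odd walk in $G$ of length less than $\frac12$. The shortening steps in the proof of Lemma 4 use only (2) and (4), and they turn this walk into an odd $I$-path violating (3).

Otherwise $x$ satisfies (3), and we compute $p$ from (12) with $d_i^\varepsilon=\min\{\frac12,D_i^\varepsilon\}$. Since $p$ vanishes on $I$, the proof of Lemma 2 rounds at most $|I|+2|L|$ numbers. Each rounded value is a right-continuous step function of $\theta\in[0,1)$ with at most one jump. The jumps divide $[0,1)$ into at most $|I|+2|L|+1$ intervals on which $z$ is constant. These values of $z$, weighted by the lengths of the intervals, form the required combination. □
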